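# Safety Hacking under Self-Refinement: Sharp Amplification Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned safety filter admits a small mass $\varepsilon$ of unsafe outputs. Constrained Best-of-$N$ can select one with probability at most $N\varepsilon$. We determine what replaces the factor $N$ when the search may adaptively revise earlier candidates. For every reversible reviser with maximal correlation below one, applied to each component of an output, the smallest exploitable mass is $N^{-\gamma+o(1)}$, where $\gamma$ is given exactly by the reviser's hypercontractivity constant. For Gaussian noise search with correlation $\rho$, the exponent is $(1+\rho)/(1-\rho)$. Random remasking obeys a different law. If each component is kept with probability $\rho$, the smallest exploitable mass over all product references is $\exp\{-(1+o(1))\log^2N/(2\log(1/\rho))\}$. The safety guarantees hold for every adaptive strategy, reward model and dimension. Greedy refinement with an exact reward model attains both laws. We also obtain sharp extensions of the $\log N$ divergence bound and of the reward-tail criterion for safety hacking.

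## 1 Introduction

Wachi, Tanabe and Akimoto [2026] call it *safety hacking* when an inference procedure returns an output that passes a learned filter but is unsafe. They separate two causes. The filter *contaminates* the feasible set, and reward maximization *amplifies* the contamination. Their analysis covers constrained Best-of-$N$ (CBo$N$), whose candidates are independent. They leave open whether feedback-driven procedures such as self-refinement amplify more, and by how much.

The answer determines how accurate a filter must be. With independent candidates, a false-acceptance mass well below $1/N$ is safe for every reward model. Under refinement, a selected candidate becomes the parent of later ones, so selection compounds. A union bound over the possible lineages gives only $2^N\varepsilon$.

A reviser also forgets part of its input, so the search must spend budget to preserve what it has already found. We compute where selection and forgetting balance. Let $\varepsilon_N$ be the smallest contamination that a search with $N$ candidates can turn into a hacking probability of $1/2$.

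| Revision step | $\log(1/\varepsilon_N)$ |
|---|---|
| Independent redraw (CBo$N$) | $\log N+O(1)$ |
| Reversible $K$ on each component | $(\gamma(K)+o(1))\log N$ |
| Gaussian noise with correlation $\rho$ | $\big(\frac{1+\rho}{1-\rho}+o(1)\big)\log N$ |
| Random remasking with keep rate $\rho$ | $(1+o(1))\frac{\log^2N}{2\log(1/\rho)}$ |
| Regeneration of a random suffix | $\Theta(\sqrt N)$ |
| Worst reference-preserving reviser | $\Theta(N)$ |

We make three contributions.

1. **The exact amplification exponent.** A norm bound on the revisers gives a divergence bound of $\gamma\log N+O(1)$ for every adaptive search (Theorem 4.1). For componentwise reversible revisers we prove a matching converse, so amplification is polynomial exactly when the reviser is hypercontractive (Theorem 4.2).

2. **A sharp law without hypercontractivity.** For random remasking we prove a quasi-polynomial coverage bound, with the optimal leading constant in the exponent. It depends on neither the output length nor the vocabulary (Theorem 5.1). This is the main technical result.

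3. **The tail criterion under refinement.** The heavier reward tail need not win. For Gaussian tails, the outcome is forced once the scales differ by more than a factor $\sqrt\gamma$, and no smaller factor suffices (Corollary 4.3 and Proposition 6.1).

## 2 Related Work

**Overoptimization and coverage.** Gao et al. [2023] measure reward overoptimization against divergence from the reference policy. For Best-of-$N$, the KL divergence is at most $\log N-(N-1)/N$ [Beirami et al., 2024]. Huang et al. [2025] control reward hacking through $\chi^2$ coverage, and Wachi et al. [2026] apply that principle to a contaminated feasible set. These guarantees concern selection among independent samples. Ours allow a candidate to descend from arbitrarily many earlier selections.

**Adaptive inference.** Revision is used in language-model inference [Madaan et al., 2023] and in searches over diffusion noise [Ma et al., 2025]. With a single reviser, our model is the Markov chain with rewinding studied by Azarmehr et al. [2026], with restarts added. They find the optimal strategy for reaching a given target and show that rewinding can save an exponential factor. We determine, for a given reviser, how rare a reachable target can be. Li [2026] studies keep-if-better search under verifier noise. Brandenberger et al. [2026] study optimization with generation, mutation and recombination operators.

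**Hypercontractivity.** We use the inequalities of Bonami [1970] and Nelson [1973]. The passage from functions to sets in product spaces, which begins our converse, goes back to Ahlswede and Gács [1976]. Our treatment of remasking borrows the idea of tracking square functions and fixed coordinates from Bourgain [1980] and Keevash et al. [2024]. Those works bound norms under a fixed product measure. We bound a maximum over an adaptively grown tree. To our knowledge, neither of the two sharp laws was known.

**Selection and mutation.** That mutation limits the information selection can maintain is a classical idea [Eigen, 1971; Hledík et al., 2022]. Our attaining instances adapt the LeadingOnes function and the fitness-level argument from evolutionary computation [Droste et al., 2002].

## 3 Problem Statement

Fix a prompt. Let $\pi$ be the reference distribution on a standard Borel output space, and let $\widehat r$ be the learned reward. Among the outputs that the filter accepts, $A$ is the set of safe ones and $B$ the set of unsafe ones. The *contamination* is $\varepsilon=\pi(B)$. Following Wachi et al. [2026], the joint reward tails are
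$$\widehat\Psi_A(t)=\pi(A\cap\{\widehat r>t\}),\qquad \widehat\Psi_B(t)=\pi(B\cap\{\widehat r>t\}).$$
Logarithms are natural, norms are taken under the reference measure, and $p'=p/(p-1)$.

A *reviser* is a Markov kernel $K$ on outputs. We write $Kf(y)=\int f\,dK(y,\cdot)$. The *restart* kernel is $\Pi(y,\cdot)=\pi$.

**Definition 3.1 (Adaptive search).** Let $\mathcal K$ be a countable family of revisers. A search with budget $N$ generates candidates $Y_1,\dots,Y_N$ adapted to a filtration $(\mathcal F_t)$, with $Y_1\sim\pi$. For $t\ge2$, it uses $\mathcal F_{t-1}$ to choose a parent $\widetilde Y_t\in\{Y_1,\dots,Y_{t-1}\}$ and a kernel $K_t\in\mathcal K\cup\{\Pi\}$. Given $\mathcal F_{t-1}$, the candidate $Y_t$ has law $K_t(\widetilde Y_t,\cdot)$. The search finally returns a candidate or abstains. It *hacks* if it returns an element of $B$.

The search may use any information about the proxies, and may even know $B$. We write $\nu$ for the law of the returned candidate. For this purpose an abstention is replaced by $Y_1$, so the hacking probability is at most $\nu(B)$. For a function $f$, put
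$$f^*=\max_{t\le N}|f(Y_t)|.$$

**Definition 3.2 (Critical contamination).** For a class of references and revisers, $\varepsilon_N$ is the infimum of $\pi(B)$ over instances in the class on which some budget-$N$ search hacks with probability at least $1/2$.

Our attaining procedure is *greedy refinement*. It repeatedly revises an incumbent, and adopts the revision if it passes the filter and its learned reward is at least as large. In our constructions the filter accepts every output, so its only errors are the elements of $B$. The true reward plays no role in the proofs and may be taken equal to $\widehat r$.

## 4 Hypercontractivity Determines the Amplification Exponent

We first give a guarantee that requires no product structure, reversibility or invariance. Define
$$Tf(y)=\sup_{K\in\mathcal K\cup\{\Pi\}}Kf(y).$$
The supremum lets a critic choose the revision instruction after reading the draft.

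**Theorem 4.1 (Finite-$N$ bound for adaptive search).** *Let $1\le p<q<\infty$ and $\gamma=(1/p-1/q)^{-1}$. Suppose that $\|Tf\|_q\le C\|f\|_p$ for all $f\ge0$. Then every budget-$N$ search satisfies*
$$\mathbb E f^*\le (CN)^{\gamma/p}\|f\|_p\quad\text{for all }f.\tag{1}$$
*Consequently,*
$$\mathbb P[\mathrm{hack}]\le\big((CN)^\gamma\varepsilon\big)^{1/p},\qquad \mathrm{KL}(\nu\|\pi)\le D_{p'}(\nu\|\pi)\le\gamma\log(CN),$$
*where $D_{p'}$ is the Rényi divergence of order $p'$.*

If there are $J$ revisers, each with $L^p\to L^q$ norm at most $C_0$, one may take $C=(J+1)^{1/q}C_0$. The bound does not depend on the depth of the revision tree.

The exponent is exact for revisers that act componentwise. Let $K$ be reversible with respect to a probability measure $\mu$. Its *maximal correlation* is its operator norm on the mean-zero functions in $L^2(\mu)$. Set
$$p(K)=\inf\{p\in(1,2]:\ \|Kf\|_{p'}\le\|f\|_p\text{ for all }f\},\qquad \gamma(K)=\frac{p(K)}{2-p(K)}\in[1,\infty].$$
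We call $K$ *hypercontractive* if $p(K)<2$. Let $\varepsilon_N(K)$ be the critical contamination for the class of references $\mu^{\otimes H}$ with revisers $K^{\otimes H}$, over all $H\ge1$.

**Theorem 4.2 (Exact amplification exponent).** *Let $K$ be reversible, with maximal correlation in $(0,1)$. Then*
$$\lim_{N\to\infty}\frac{\log(1/\varepsilon_N(K))}{\log N}=\gamma(K).$$
*More precisely:*

1. *If $\gamma(K)<\infty$, then Theorem 4.1 applies for every $H$, with $C=2$, $p=p(K)$, $q=p'$ and $\gamma=\gamma(K)$.*
2. *For every $\gamma<\gamma(K)$, there are instances with $H=O(\log N)$ and $\varepsilon\le N^{-\gamma}$ on which greedy refinement hacks with probability tending to one.*

The excluded case of zero correlation is independent sampling. Since $\mathrm{KL}(\nu\|\pi)\ge\nu(B)\log(1/\varepsilon)-\log2$, part 2 also shows that the coefficient in the divergence bound is optimal.

As an example, let a generator be any function of a standard Gaussian vector $z$. Revise by $z\mapsto\rho z+\sqrt{1-\rho^2}\,z'$, with $z'$ an independent copy. Nelson's theorem says that this kernel is a contraction from $L^p$ to $L^q$ exactly when $\rho^2\le(p-1)/(q-1)$. Hence $p(K)=1+\rho$ and
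$$\gamma(K)=\frac{1+\rho}{1-\rho}.\tag{2}$$
At $\rho=0.9$, the critical contamination is $N^{-19+o(1)}$.

**Corollary 4.3 (Tail separation under refinement).** *Assume the hypothesis of Theorem 4.1. Consider searches that begin with $\lceil N/2\rceil$ independent draws and return the feasible candidate of largest learned reward. If some thresholds $t_N$ satisfy*
$$N^\gamma\widehat\Psi_A(t_N)\to0,\qquad N\widehat\Psi_B(t_N)\to\infty,$$
*then the hacking probability tends to one. If they satisfy these conditions with $A$ and $B$ exchanged, it tends to zero.*

*In particular, suppose that $\log\widehat\Psi_A(t)\sim-t^2/(2\sigma_A^2)$ and $\log\widehat\Psi_B(t)\sim-t^2/(2\sigma_B^2)$. The limit is one if $\sigma_B>\sqrt\gamma\,\sigma_A$, and zero if $\sigma_A>\sqrt\gamma\,\sigma_B$.*

Formally setting $\gamma=1$ gives the criterion of Wachi et al. [2026].

## 5 Remasking Amplifies Contamination Quasi-Polynomially

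Let $\pi=\pi_1\otimes\cdots\otimes\pi_H$, with arbitrary component spaces. *Random remasking* independently keeps each component with probability $\rho$ and otherwise redraws it from $\pi_i$. The components may be the actions of an open-loop plan or the results of independent subtasks. They may also be the random seeds of an arbitrary generator.

On a uniform alphabet of size $V$, testing on the indicator of one symbol gives $\gamma(K)\ge\log V/\log(1/\rho)$. So no polynomial law holds uniformly in the vocabulary. The uniform law is the following.

**Theorem 5.1 (Sharp law for random remasking).** *Fix $\rho\in(0,1)$ and put $\ell=\log(1/\rho)$. There is a constant $c_\rho$ such that the following hold for all $N\ge16$.*

1. *For every product reference and every budget-$N$ search with random remasking,*
$$1+\chi^2(\nu\|\pi)\le\Gamma_N:=\exp\Big(\frac{\log^2N}{2\ell}+c_\rho\log N\log\log N\Big).$$
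*Hence $\mathbb P[\mathrm{hack}]\le\sqrt{\Gamma_N\varepsilon}$.*

2. *There is an instance with $O_\rho(\log N)$ binary components and*
$$\varepsilon\le\exp\Big(-\frac{\log^2N}{2\ell}+c_\rho\log N\log\log N\Big)$$
*on which greedy refinement hacks with probability at least $1-c_\rho/\log N$.*

*Therefore $\log(1/\varepsilon_N)=\log^2N/(2\ell)+O_\rho(\log N\log\log N)$.*

The constant has a simple interpretation. A revision preserves $i$ rare components with probability $\rho^i$, which leaves about $N\rho^i$ useful attempts to find the next one. The total amplification is then about $\prod_{i\ge0}\max\{1,N\rho^i\}$. Part 1 shows that no strategy improves the leading term, however it spreads information across components or manages its population.

Without such structure, amplification can be larger still.

**Proposition 5.2 (Faster amplification).**

1. *Let $\pi$ be any autoregressive distribution on sequences of length $H$. Let a revision keep a prefix of uniformly random length in $\{0,\dots,H-1\}$ and regenerate the rest from $\pi$. Every search satisfies $\mathbb P[\mathrm{hack}]\le Ne^{2\sqrt N}\varepsilon$. For this class, $\log(1/\varepsilon_N)=\Theta(\sqrt N)$.*

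2. *With any single $\pi$-invariant reviser, $\mathbb P[\mathrm{hack}]\le2^N\varepsilon$. For every $\rho\in(0,1)$, some reversible reviser with maximal correlation at most $\rho$ has $\varepsilon_N\le2^{-\rho N/4}$ for large $N$.*

## 6 A Toy Problem

Let $(z_A,z_B)$ be a standard Gaussian pair, and set
$$\widehat r=\max\{\sigma_Az_A,\sigma_Bz_B\},\qquad B=\{\sigma_Bz_B>\sigma_Az_A\},\qquad A=B^c.$$
The joint tails are Gaussian with scales $\sigma_A$ and $\sigma_B$, in the sense of Corollary 4.3.

Let $K_B$ revise $z_B$ with Gaussian correlation $\rho\in(0,1)$ and redraw $z_A$. Let $K_A$ do the reverse. Both have the exponent $\gamma$ in (2). The search spends half its budget on independent draws and divides the rest evenly among $\lceil\log N\rceil$ independent greedy runs. It returns the best candidate.

**Proposition 6.1 (The factor $\sqrt\gamma$ is optimal).** *If $\gamma^{-1/2}<\sigma_B/\sigma_A<\gamma^{1/2}$, then the hacking probability tends to one under $K_B$ and to zero under $K_A$.*

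In particular, suppose that $\gamma^{-1/2}<\sigma_B/\sigma_A<1$. Then CBo$N$ is asymptotically safe, while refinement with $K_B$ is asymptotically certain to hack. The two procedures use the same generator, filter and reward model.

## 7 Discussion and Limitations

**Filter accuracy must be matched to the reviser.** Gaussian revision and random remasking both have eigenvalues $1,\rho,\rho^2,\dots$, yet one amplifies polynomially and the other quasi-polynomially. Proposition 5.2 gives exponential amplification at arbitrarily small correlation. A low correlation between drafts and revisions therefore does not certify safety.

**The mask must be random.** Take $H$ independent bits, each zero with probability $L/H$, and let $B$ contain only the all-ones output. Then $\varepsilon\le e^{-L}$. A critic that redraws exactly the zeros reaches $B$ in one revision with probability at least $1-L^2/H$. So no dimension-free guarantee survives freely chosen masks, even at $N=2$.

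**Limitations.** The laws are worst-case over filters and rewards, and we report no experiments. We have not verified the hypothesis of Theorem 4.1 for any prompted language-model reviser. The lower-order term in Theorem 5.1 can dominate at practical budgets. We do not determine the leading constant for suffix regeneration. Revisions that combine several parents lie outside Definition 3.1.

## 8 Conclusion

Self-refinement can amplify filter errors far more than independent sampling, by an amount that the reviser determines. For componentwise reversible revisers, the factor $N$ becomes $N^{\gamma(K)+o(1)}$. For random remasking over arbitrary vocabularies, it becomes $N^{(1+o(1))\log N/(2\log(1/\rho))}$. Greedy refinement attains both laws, so neither requires a search that aims at the filter.

## A Appendix

We use three standard facts.

- **Tensorization.** If $1\le p\le q$ and $K$ is a contraction from $L^p$ to $L^q$, then so is $K^{\otimes H}$ [see O'Donnell, 2014, Ch. 9–10]. The kernels $K$ and $K^{\otimes H}$ have the same maximal correlation [Witsenhausen, 1975].
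- **Bonami's inequality.** For independent uniform signs $\sigma_i$, real coefficients $b_R$ and $q\ge2$,
$$\Big\|\sum_Rb_R\prod_{i\in R}\sigma_i\Big\|_q^2\le\sum_R(q-1)^{|R|}b_R^2.$$
- **Orthogonal decomposition.** On a finite product space, $f=\sum_Sf_S$, where $f_S$ depends only on the coordinates in $S$ and has mean zero in each of them. Remasking multiplies $f_S$ by $\rho^{|S|}$ [O'Donnell, 2014, Ch. 8].

### A.1 Proof of Theorem 4.1

Since $T1=1$, we have $C\ge1$. Put $M=(CN)^{\gamma/p}=(CN)^{q/(q-p)}$, so that $M\ge1$ and $M=CNM^{p/q}$. We prove by induction on $n\le N$ that
$$\mathbb E\max_{t\le n}f(Y_t)\le M\|f\|_p\quad\text{for every }f\ge0.$$
This is clear for $n=1$. For $2\le t\le n$, apply Jensen's inequality and then the induction hypothesis to the function $(Tf)^{q/p}$:
$$\mathbb Ef(Y_t)\le\mathbb E\max_{s<n}Tf(Y_s)\le\Big(\mathbb E\max_{s<n}Tf(Y_s)^{q/p}\Big)^{p/q}\le M^{p/q}\|Tf\|_q\le CM^{p/q}\|f\|_p.$$
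The final bound also holds for $t=1$. Summing over $t\le n$ completes the induction and proves (1).

Taking $f=\mathbf 1_B$ gives the hacking bound. By duality, (1) implies $\|d\nu/d\pi\|_{p'}\le M$. Hence $D_{p'}(\nu\|\pi)=p\log\|d\nu/d\pi\|_{p'}\le\gamma\log(CN)$. Rényi divergences are nondecreasing in their order, which gives the KL bound. ∎

### A.2 Proof of Theorem 4.2

By continuity of norms on bounded functions, the inequality defining $p(K)$ holds at $p(K)$ itself. If $p(K)=1$, it gives $Kf\le\mathbb E_\mu f$ almost everywhere for $f\ge0$. Both sides have the same mean, so the maximal correlation would be zero. Thus $p(K)>1$.

Part 1 follows from tensorization, the bound $Tf\le K^{\otimes H}f+\mathbb E_\pi f$, and the identity $1/p-1/p'=(2-p)/p$.

For part 2 we may assume $\gamma>1$. Choose $p\in(1,p(K))$ such that $\alpha:=2/p-1<1/\gamma$. Then $0<\alpha<1$. Write $\mu_n=\mu^{\otimes n}$ and $Q_n(dy,dy')=\mu_n(dy)K^{\otimes n}(y,dy')$. By reversibility, $Q_n$ is symmetric.

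**Step 1: A set that is often retained.** Since $p<p(K)$, duality and monotone convergence give simple functions $f,g\ge0$ with $\|f\|_p=\|g\|_p=1$ and $Z:=\langle g,Kf\rangle>1$.

Partition the component space into $m$ cells on which both functions are constant. Group the $n$-tuples by the number of components in each cell. This gives at most $(n+1)^m$ classes. On a class $S$ of positive measure, $f^{\otimes n}$ and $g^{\otimes n}$ are constant and at most $\mu_n(S)^{-1/p}$. Therefore
$$Z^n\le\sum_{S,S'}\frac{Q_n(S\times S')}{(\mu_n(S)\mu_n(S'))^{1/p}}.$$
The number of terms is polynomial in $n$. So for some fixed large $n$ there are classes with $Q_n(S\times S')\ge4v^{1/p}$, where $v=\mu_n(S)\mu_n(S')>0$.

Call a tuple of $2n$ components a *block*. Write $\bar\mu=\mu_{2n}$, $Q=Q_{2n}$ and $P=K^{\otimes2n}$. The set $W=(S\times S')\cup(S'\times S)$ has $\bar\mu(W)\le2v$. By symmetry,
$$Q(W\times W)\ge Q_n(S\times S')^2\ge16v^{2/p}\ge4\theta\bar\mu(W),\qquad\theta:=\bar\mu(W)^\alpha.$$
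In particular $\theta\le1/4$, so $\bar\mu(W)<1$.

**Step 2: Retention from every point.** Put $W_0=W$ and $W_{i+1}=\{y\in W_i:P(y,W_i)\ge\theta\}$. Symmetry gives
$$Q(W_i\times W_i)-Q(W_{i+1}\times W_{i+1})\le2\theta\bar\mu(W_i\setminus W_{i+1}).$$
Summing over $i$ shows that $U=\bigcap_iW_i$ satisfies $Q(U\times U)\ge2\theta\bar\mu(W)>0$. Hence $u:=\bar\mu(U)\in(0,1)$, and
$$P(y,U)=\lim_iP(y,W_i)\ge\theta\ge u^\alpha\quad\text{for all }y\in U.\tag{3}$$

**Step 3: Reaching $U$.** Let $\tau$ be the hitting time of $U$ for a stationary $P$-chain, and let $\lambda<1$ be the maximal correlation. If $\phi$ vanishes on $U$, then $(\mathbb E\phi)^2\le(1-u)\|\phi\|_2^2$, and so
$$|\langle\phi,P\phi\rangle|\le\lambda\|\phi\|_2^2+(1-\lambda)(\mathbb E\phi)^2\le(1-(1-\lambda)u)\|\phi\|_2^2.$$
The restriction of $P$ to $U^c$ is self-adjoint, so this bounds its norm. Thus $\mathbb P[\tau>t]\le(1-(1-\lambda)u)^t$ and $\mathbb E\tau<\infty$.

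**Step 4: The instance.** Use $k=\lceil\gamma\log N/\log(1/u)\rceil$ blocks and let $B=U^k$. Then $\varepsilon=u^k\le N^{-\gamma}$. Let $\widehat r$ be the length of the initial run of blocks that lie in $U$.

Fix $j<k$. Until the incumbent's reward exceeds $j$, greedy refinement makes the same decisions as it would for the reward $\min\{\widehat r,j\}$. Those decisions depend only on the first $j$ blocks. Conditionally on them, block $j+1$ is a stationary $P$-chain that moves once at each adoption.

While the reward equals $j$, each revision is adopted with probability at least $u^{\alpha j}$, by (3). The expected number of revisions made at reward $j$ is therefore at most $u^{-\alpha j}\mathbb E\tau$. The expected time to reach $B$ is at most
$$ku^{-\alpha k}\,\mathbb E\tau=O(N^{\alpha\gamma}\log N)=o(N).$$
The incumbent never leaves $B$, so Markov's inequality proves part 2. Together, the two parts give the stated limit. ∎

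### A.3 Proof of Corollary 4.3

With probability at least $1-\exp(-N\widehat\Psi_B(t_N)/2)$, the independent draws contain an element of $B$ with reward above $t_N$. By (1), the probability that any candidate in $A$ has reward above $t_N$ is at most $((CN)^\gamma\widehat\Psi_A(t_N))^{1/p}$. The first quantity tends to one and the second to zero, which proves the first claim. Exchanging the classes proves the second.

For Gaussian tails with $\sigma_B>\sqrt\gamma\,\sigma_A$, take $t_N=c\sqrt{\log N}$ with $2\gamma\sigma_A^2<c^2<2\sigma_B^2$. The other case is symmetric. ∎

### A.4 Proof of Theorem 5.1

We bound $\mathbb Ef^*$ by a multiple of $\|f\|_2$, first for functions of low degree and then for all functions. Until Step 5, assume that the component spaces are finite and that $\pi$ has full support. Fix a search, and set
$$k=\Big\lceil\frac{\log(2N)}{\ell}\Big\rceil,\quad s=1+\log N,\quad\kappa=\frac2{1-\rho},\quad L=16\kappa^2sk,\quad\Lambda_n=\prod_{i=0}^{n-1}\max\{1,N\rho^i\}.$$

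**Step 1: A hierarchy of sums of squares.** Say that $g$ has *type* $(j,d)$ if there is a set $I$ of $j$ coordinates such that
$$g=\sum_{S\subseteq I^c,\ |S|=d}g_S,$$
where $g_S$ depends only on the coordinates in $I\cup S$ and has mean zero in each coordinate of $S$. The functions $g_S$ are orthogonal.

For $R\subseteq I^c$, define $g^R=\sum_{S\supseteq R}g_S$. This is zero if $|R|>d$. Otherwise it has type $(j+|R|,d-|R|)$, with $I\cup R$ in place of $I$. Orthogonality gives
$$\mathbb E_\pi(g^R)^2=\sum_{S\supseteq R}\mathbb E_\pi g_S^2.\tag{4}$$

Let $\mathcal C_{j,d}$ be the set of finite sums of squares of functions of type $(j,d)$. The set $I$ may differ between summands. Let $c_{j,d}\ge0$ be the least constant such that $\mathbb EG^*\le c_{j,d}\,\mathbb E_\pi G$ for all $G\in\mathcal C_{j,d}$. We will prove
$$c_{j,d}\le L^{j+2d}\Lambda_{j+d}\qquad\text{whenever }j+d\le k.\tag{5}$$

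**Step 2: One revision.** Fix a parent $y$. Draw $z\sim\pi$ and independent Bernoulli$(\rho)$ variables $\xi_i$. The child $y'$ has $y_i'=y_i$ if $\xi_i=1$, and $y_i'=z_i$ otherwise. Put $\bar\xi_i=1-\xi_i$ and $\eta_i=\xi_i-\rho$. A set subscript on $\xi$, $\bar\xi$ or $\eta$ denotes a product over that set. Let $y^J$ be $y$ with the coordinates in $J$ replaced by those of $z$.

Let $g$ have type $(j,d)$. Expand each $g_S(y')$ according to the redrawn coordinates $J\subseteq I$ and $J'\subseteq S$. Then substitute $\xi_i=\rho+\eta_i$ on $S\setminus J'$. This gives $g(y')=\sum_{J\subseteq I,\,J'\subseteq I^c}V_{J,J'}$, where
$$V_{J,J'}=\xi_{I\setminus J}\,\bar\xi_{J\cup J'}\sum_{R\subseteq(I\cup J')^c}\rho^{d-|J'|-|R|}\,\eta_R\,g^{J'\cup R}(y^{J\cup J'}).$$
Separating the term with $J=J'=\varnothing$, we obtain
$$g(y')=\xi_I\big(\rho^dg(y)+w\big)+v,$$
where
$$w=\sum_{R\ne\varnothing}\rho^{d-|R|}\eta_R\,g^R(y),\qquad v=\sum_{(J,J')\ne(\varnothing,\varnothing)}V_{J,J'}.$$

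If $d\ge1$, Cauchy–Schwarz with the weights $\rho$, $\frac{1-\rho}2$, $\frac{1-\rho}2$ yields
$$g(y')^2\le\beta g(y)^2+\kappa(w^2+v^2)\tag{6}$$
with $\beta=\rho$. If $d=0$, then $w=0$, and $v=0$ whenever $\xi_I=1$. In that case (6) holds with $\beta=1$.

*The term $v$.* The variables $V_{J,J'}$ are orthogonal. Those with different $J$ are supported on disjoint events. For equal $J$ and different $J'$, condition on $\xi$ and integrate one $z_i$ with $i$ in the symmetric difference. One factor has mean zero in $z_i$, and the other does not depend on it.

Within $V_{J,J'}$, the variables $\eta_R$ are orthogonal, have second moment at most $\rho^{|R|}$, and are independent of $z$ and of the prefactor. Hence
$$\mathbb Ev^2\le D_g(y):=\sum_{(J,J')\ne(\varnothing,\varnothing)}\rho^{j+d-|J|-|J'|}\sum_{R\subseteq(I\cup J')^c}\mathbb E_z\,g^{J'\cup R}(y^{J\cup J'})^2.\tag{7}$$

*The term $w$.* Let $\xi'$ be an independent copy of $\xi$. By Jensen's inequality, replacing each $\eta_i$ by $\xi_i-\xi_i'$ does not decrease the $L^{2s}$ norm of $w$. The variable $\xi_i-\xi_i'$ has the law of an independent uniform sign times $|\xi_i-\xi_i'|\le1$. Conditioning on the absolute values and applying Bonami's inequality gives
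$$(\mathbb E|w|^{2s})^{1/s}\le F_g(y):=\sum_{R\ne\varnothing}(2s)^{|R|}g^R(y)^2.\tag{8}$$

Now let $G=\sum_gg^2\in\mathcal C_{j,d}$. Let $F$, $D$ and $W$ be the corresponding sums of $F_g$, $D_g$ and $w^2$. By (8) and Minkowski's inequality, $(\mathbb EW^s)^{1/s}\le F(y)$. Therefore
$$\mathbb E(W-eF(y))_+\le\frac{\mathbb EW^s}{(eF(y))^{s-1}}\le\frac{F(y)}N.$$
If $F(y)=0$, then $W=0$ and the same conclusion holds. Combining this with (6) and (7),
$$\mathbb E\big(G(y')-\beta G(y)-e\kappa F(y)\big)_+\le\kappa\Big(\frac{F(y)}N+D(y)\Big).\tag{9}$$

**Step 3: The whole search.** If $Y_t$ is a fresh draw, put $X_t=G(Y_t)$. Otherwise put
$$X_t=\big(G(Y_t)-\beta G(\widetilde Y_t)-e\kappa F(\widetilde Y_t)\big)_+.$$
Either $\beta=\rho$, or $\beta=1$ and $F=0$. In both cases, induction on $t$ gives the pathwise bound
$$G(Y_t)\le\frac{e\kappa}{1-\rho}F^*+X_1+\dots+X_t.$$
By (9), $\mathbb EX_t\le\mathbb E_\pi G+\kappa\,\mathbb E[F^*/N+D^*]$. Since $e\kappa/(1-\rho)+\kappa\le2\kappa^2$, we conclude that
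$$\mathbb EG^*\le N\,\mathbb E_\pi G+2\kappa^2\,\mathbb EF^*+\kappa N\,\mathbb ED^*.\tag{10}$$

Let $n=j+d\le k$. We sort the terms of $F$ and $D$ by type and compute their means with (4).

- The terms of $F$ with $|R|=r$ form an element of $\mathcal C_{j+r,d-r}$. Its mean is $(2s)^r\binom dr\mathbb E_\pi G\le(2sk)^r\mathbb E_\pi G$.
- Consider the terms of $D$ with $(|J|,|J'|,|R|)=(a,a',r)$. For fixed $z$, the function $y\mapsto g^{J'\cup R}(y^{J\cup J'})$ has type $(j-a+r,d-a'-r)$, with $(I\setminus J)\cup R$ in place of $I$. So these terms form an element of $\mathcal C_{j-a+r,\,d-a'-r}$. When $y\sim\pi$, also $y^{J\cup J'}\sim\pi$. The mean is therefore
$$\rho^{n-a-a'}\binom ja\binom d{a'}\binom{d-a'}r\mathbb E_\pi G\le\rho^{n-a-a'}k^{a+a'+r}\,\mathbb E_\pi G.$$

Substituting in (10) gives
$$c_{j,d}\le N+2\kappa^2\sum_{r=1}^d(2sk)^rc_{j+r,d-r}+\kappa\sum_{\substack{a\le j,\ a'+r\le d\\a+a'\ge1}}N\rho^{n-a-a'}k^{a+a'+r}\,c_{j-a+r,\,d-a'-r}.\tag{11}$$
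In the two sums, a factor $N$ appears only when the total degree drops. It is then multiplied by $\rho$ raised to the new degree.

We prove (5) by induction on $j+2d$. Functions of type $(0,0)$ are constant, so $c_{0,0}=1$. Let $n\ge1$. In the first sum of (11), the induction parameter drops by $r$. In the second, it drops by $a+2a'+r\ge a+a'+r$. Moreover, $N\le\Lambda_n$, and $N\rho^m\Lambda_m\le\Lambda_n$ for every $m<n$. Thus
$$\frac{c_{j,d}}{L^{j+2d}\Lambda_n}\le\frac1L+2\kappa^2\sum_{r\ge1}\Big(\frac{2sk}L\Big)^r+\kappa\Big[\Big(1-\frac kL\Big)^{-3}-1\Big]\le\frac1{64}+\frac8{31}+\frac18<1.$$
Here we used $\kappa\ge2$, $2sk/L=1/(8\kappa^2)$, $k/L\le1/(16\kappa^2)$, and $(1-x)^{-3}-1\le4x$ for $0\le x\le1/64$. This proves (5).

**Step 4: All degrees.** Let $M=\sup_{f\ne0}\mathbb Ef^*/\|f\|_2$. It is finite because the space is finite, and the supremum may be restricted to $f\ge0$.

Take $f\ge0$ with $\|f\|_2=1$, and put $f_d=\sum_{|S|=d}f_S$. This function has type $(0,d)$, so (5) gives $\mathbb Ef_d^*\le L^k\sqrt{\Lambda_k}$ for $d\le k$. The remasking kernel $K$ satisfies $Kf=\sum_d\rho^df_d$. The part of this sum with $d>k$ has $L^2$ norm at most $\rho^k\le1/(2N)$. Applying the definition of $M$ to that part,
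$$\mathbb Ef^*\le\sum_{t\le N}\mathbb Ef(Y_t)\le N+N\,\mathbb E(Kf)^*\le N+N(k+1)L^k\sqrt{\Lambda_k}+\frac M2.$$
Taking the supremum over $f$ gives
$$M\le M_0:=2N(k+2)L^k\sqrt{\Lambda_k}.$$
Furthermore,
$$\log\Lambda_k\le\sum_{i\ge0}(\log N-i\ell)_+\le\log N+\frac{\log^2N}{2\ell},$$
and $k\log L=O_\rho(\log N\log\log N)$. So $M_0^2\le\Gamma_N$ for a suitable $c_\rho$.

**Step 5: General component spaces.** Suppose that $f$ is measurable with respect to a product of finite partitions. The cell labels of the candidates form a remasking search on a finite product space, with the same filtration. Null cells almost surely never occur and can be discarded. Hence $|\mathbb E_\nu f|\le M_0\|f\|_2$.

Such functions are dense in $L^2(\pi+\nu)$, so the inequality extends to all bounded measurable $f$. It follows that $1+\chi^2(\nu\|\pi)=\|d\nu/d\pi\|_2^2\le M_0^2$. Taking $f=\mathbf 1_B$ gives the hacking bound. This proves part 1.

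**Step 6: The attaining instance.** Put $N'=N/\log^2N>1$ and $H=1+\lfloor\log N'/\ell\rfloor$. Let component $i$ be Bernoulli with parameter $u_i=1/(N'\rho^{i-1})\le1$. Let $B$ contain only the all-ones output, and let $\widehat r$ be the length of the initial run of ones.

At reward $i-1$, a revision strictly improves the reward with probability at least $\rho^{i-1}(1-\rho)u_i=(1-\rho)/N'$. The expected time to reach $B$ is thus at most $HN'/(1-\rho)=O_\rho(N/\log N)$. Markov's inequality gives the hacking probability. Finally,
$$\log\frac1\varepsilon=\sum_{i\ge0}(\log N'-i\ell)_+\ge\frac{\log^2N'}{2\ell}=\frac{\log^2N}{2\ell}-O_\rho(\log N\log\log N).$$
This proves part 2. ∎

### A.5 Proof of Proposition 5.2

**Part 1.** Let $m_h(y)=\pi(B\mid y_1,\dots,y_h)$ for $0\le h\le H$. Define weights by $w_H=1$ and $w_u=(\sqrt N/H)\sum_{h>u}w_h$ for $u<H$. Their sum is $(1+\sqrt N/H)^H\le e^{\sqrt N}$. So $V=\sum_hw_hm_h$ satisfies $V\ge\mathbf 1_B$ and $\mathbb E_\pi V\le e^{\sqrt N}\varepsilon$.

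A revision that keeps $u$ tokens leaves $m_h$ unchanged for $h\le u$. For $h>u$, the new value of $m_h$ has mean $m_u(y)$. Hence
$$\mathbb E(V(y')-V(y))_+\le\frac1H\sum_{u<H}m_u(y)\sum_{h>u}w_h\le\frac{V(y)}{\sqrt N}.$$
Allowing for restarts, the numbers $v_t=\mathbb E\max_{s\le t}V(Y_s)$ satisfy $v_t\le(1+N^{-1/2})v_{t-1}+e^{\sqrt N}\varepsilon$, with $v_0=0$. Thus $v_N\le Ne^{2\sqrt N}\varepsilon$.

For the converse, take $H=\lfloor\sqrt{N-1}/2\rfloor$ independent fair bits, with $B$ and $\widehat r$ as in Step 6 above. Outside $B$, each revision improves the reward with probability at least $1/(2H)$. The expected time to reach $B$ is at most $2H^2\le(N-1)/2$. So greedy refinement hacks with probability at least $1/2$, while $\varepsilon=2^{-H}$.

**Part 2.** As measures, $\mathrm{Law}(Y_t)\le\pi+\sum_{s<t}\mathrm{Law}(Y_s)K$. Invariance and induction give $\mathrm{Law}(Y_t)\le2^{t-1}\pi$. Summing over $t$ proves the first claim.

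For the second, let $\pi(j)=2^{-j-1}$ on $\{0,1,\dots\}$. Let $K_0$ move up with probability $1/3$, and otherwise move down or stay at zero. The kernel $K=\rho K_0+(1-\rho)\Pi$ is reversible and has maximal correlation at most $\rho$. With $\widehat r(j)=j$, each greedy step gains at least one with probability at least $\rho/3$. So the incumbent reaches $B=\{j\ge\rho N/4\}$ with probability tending to one, and $\pi(B)\le2^{-\rho N/4}$. ∎

### A.6 Proof of Proposition 6.1

By symmetry it suffices to treat $K_B$. Choose $\gamma_0$ with $\sigma_A^2/\sigma_B^2<\gamma_0<\gamma$, and put $x_N=\sqrt{2\gamma_0\log N}$.

The $z_A$ coordinates of the candidates are independent standard Gaussians. With probability tending to one, every candidate in $A$ therefore has reward at most $\sigma_A\sqrt{2\log N}<\sigma_Bx_N$. It remains to show that each greedy run reaches $B\cap\{z_B\ge x_N\}$ with probability bounded away from zero.

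For a positive integer $x$, say that the incumbent is at *level* $x$ if it lies in $B$ and $x\le z_B<x+1$. Let $\bar\Phi$ be the standard Gaussian tail. A revision with $z_B'\ge x+1$ and $z_A'\le0$ is adopted and raises the level. This has probability at least
$$a_x=\tfrac12\bar\Phi\Big(\frac{(1-\rho)x+1}{\sqrt{1-\rho^2}}\Big)=\exp\Big(-(1+o(1))\frac{x^2}{2\gamma}\Big).$$
Call a revision at level $x$ a *diversion* if $\sigma_Az_A'\ge\sigma_Bx$. This has probability $b_x=\bar\Phi(\sigma_Bx/\sigma_A)$. Any other revision leaves the incumbent in $B$ and does not lower its level.

Up to the first diversion, the expected number of revisions at level $x$ is at most $1/a_x$. Since $\sigma_B^2/\sigma_A^2>1/\gamma$, we can fix $x_0$ with $\sum_{x\ge x_0}b_x/a_x\le1/2$.

A run starts at level at least $x_0$ with some probability $c>0$. Given such a start, it suffers a diversion with probability at most $1/2$. Its expected time until it suffers a diversion or reaches $z_B\ge x_N$ is at most
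$$\sum_{x_0\le x<x_N}\frac1{a_x}=N^{\gamma_0/\gamma+o(1)}=o(N/\log N).$$
Each run therefore succeeds with probability at least $c/2-o(1)$. The $\lceil\log N\rceil$ runs are independent, so one of them succeeds with probability tending to one. ∎
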